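\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hhline}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}_{\mu}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rate}{e^{a_t+b_t}}
\newcommand{\Ssum}{\sum_{i=1}^N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
A Single Lyapunov Function for Accelerated Primal-Dual Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the $\cO(e^{-b_t})$ rates established by Chang and Mesbahi for accelerated primal--dual flows in Bregman geometry. Earlier proofs of such rates first bound the multiplier and then feed that bound into a second differential or integral estimate. We show that both stages can be omitted: the usual energy at a test multiplier, plus the positive part of the energy at its reflection through the optimal multiplier, is nonincreasing. This gives the dual-gap, feasibility, and objective rates together, with an explicit constant, and it requires neither strongly convex generators nor a positive penalty. Lastly, the same argument proves the corresponding theorem for probability distributions.
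\end{abstract}

\section{INTRODUCTION}

In continuous time, accelerated rates for unconstrained convex optimization follow from the monotonicity of one energy, in both Euclidean \cite{SBC} and Bregman \cite{WWJ} geometry. Primal--dual versions of this energy are available for affinely constrained problems, including network optimization \cite{ZLC}, dynamical ADMM \cite{ACFR}, and mirror flows \cite{ZLHL}. Chang and Mesbahi \cite{CM} derived a family of such flows from the \emph{Euler--Lagrange--Rayleigh} principle. Their main theorem \cite[Thm.~3.4]{CM} gives the rate $\cO(e^{-b_t})$ for the dual gap, the residue, and the objective, whenever the time scalings satisfy $\dot b_t\leq e^{a_t}$.

The difficulty lies in the residue, for which monotonicity of the usual energy gives only $\cO(e^{-b_t/2})$. Two routes to the full rate are known. The first returns to the multiplier equation once the multiplier has been bounded. He, Hu, and Fang \cite[Thm.~2]{HHF} integrate that equation by parts and apply an integral lemma, while \cite{CM} turns it into a forced linear ODE whose forcing is bounded by strong convexity. The second route, due to Bo\c{t} and Nguyen \cite[\S3]{BN}, is the closest to ours. They center the energy at an arbitrary test multiplier, compare it with the energy at the optimal multiplier, and integrate the resulting differential inequality. Both routes are used in the recent work \cite{He}. When the scaling condition holds with equality, every test energy is monotone and no further work is needed; see \cite[\S3.4.1]{BCN} for the discrete analogue. In general, a test energy can increase.

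In this paper, we restore monotonicity for all admissible scalings by pairing the test multipliers $\lambda^*+v$ and $\lambda^*-v$. If $\cE_v$ and $\cE_{-v}$ are their energies, then
\[
    \cE_v+\max\{\cE_{-v},0\}\quad\text{is nonincreasing.}
\]
The energies and their derivative estimate are those of \cite{BN,CM}, and we rederive the estimate in full. The new ingredient is the pairing, which replaces the later stages of those proofs by a check of signs. Our contributions are: (i) a self-contained proof of every assertion of \cite[Thm.~3.4]{CM}, in which the rates are obtained without a prior bound on the trajectory; (ii) an explicit constant, valid for merely convex generators and for zero penalty; and (iii) a proof of the distributional result \cite[Thm.~5.1]{CM} by the same argument. Table~\ref{tab:proofs} compares the proofs.

\begin{table}[h]
\caption{Steps from the energy inequality to the full rates}
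\label{tab:proofs}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccc}
 & Generators & Prior dual bound & Final step\\
\hhline{====}
This work & Convex & None & Sign check\\
\cite{CM} & Strongly convex & Needed & Forced linear ODE\\
\cite{BN} & Euclidean & Needed & Differential inequality\\
\cite{HHF} & Euclidean & Needed & Integral lemma\\
\hhline{====}
\end{tabular}
\end{table}

\section{PROBLEM FORMULATION}

Given convex and continuously differentiable $f_i:\bbR^n\to\bbR$, matrices $A_i\in\bbR^{m\times n}$, and $C\in\bbR^m$, the problem is
\begin{equation}\label{eq:problem}
    \min_{x_1,\ldots,x_N}\ \Ssum f_i(x_i)
    \quad\text{s.t.}\quad \Ssum A_ix_i=C.
\end{equation}
Write $\bx=(x_1,\ldots,x_N)$, $F(\bx)=\sum_i f_i(x_i)$, $\cA\bx=\sum_i A_ix_i$, and $r(\bx)=\cA\bx-C$. We fix a Karush--Kuhn--Tucker pair $(\bx^*,\lambda^*)$, assumed to exist, so that $r(\bx^*)=0$ and $\nabla F(\bx^*)+\cA^\top\lambda^*=0$. Put $F^*=F(\bx^*)$. For $\mu\geq0$, the augmented Lagrangian and the dual gap are
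\begin{align*}
    \cL(\bx,\lambda)&=F(\bx)+\langle\lambda,r(\bx)\rangle+\tfrac{\mu}{2}\|r(\bx)\|^2,\\
    G_\mu(\bx)&=\cL(\bx,\lambda^*)-\cL(\bx^*,\lambda)=\cL(\bx,\lambda^*)-F^*.
\end{align*}
Convexity of $F$ gives
\begin{equation}\label{eq:saddle}
    0\leq F(\bx)-F^*+\langle\lambda^*,r(\bx)\rangle\leq G_\mu(\bx).
\end{equation}

\section{ACCELERATED PRIMAL-DUAL FLOWS}

We stack the primal variable and the multiplier as $q=(\bx,\lambda)$, so that one calculation covers all blocks.

\begin{definition}[Bregman divergence]
For a convex and differentiable $\psi$, let
\[
    D_\psi(c,y)=\psi(c)-\psi(y)-\langle\nabla\psi(y),c-y\rangle\geq0.
\]
\end{definition}

\begin{definition}[Damped flows of \cite{CM}]\label{def:flow}
Let $\Phi(q)=\Phi_{\bx}(\bx)+\Phi_\lambda(\lambda)$ and $h(q)=h_{\bx}(\bx)+h_\lambda(\lambda)$ be convex and twice differentiable, and let $\zeta\geq0$. Let the scalings $a_t,b_t$ satisfy $b_t\to\infty$ and
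\[
    \kappa_t:=e^{a_t}-\dot b_t\geq0.
\]
A \emph{trajectory} is a pair of differentiable curves $q$ and $z=(z_{\bx},z_\lambda)$ on $[t_0,\infty)$ such that, with $u=(u_{\bx},u_\lambda)=\nabla\Phi(z)$,
\begin{subequations}\label{eq:flow}
\begin{align}
    \dot q&=e^{a_t}(z-q),\label{eq:position}\\
    \dot u+\zeta\nabla^2h(q)\dot q
    &=\rate\bigl(-\nabla_{\bx}\cL(\bx,z_\lambda),\,r(z_{\bx})\bigr).\label{eq:mirror}
\end{align}
\end{subequations}
\end{definition}

These are equations (7a), (8a), and (15) of \cite{CM}. That paper also takes $\mu>0$ and takes $\Phi,h$ to be strongly convex and separable over the blocks. It can then write $z=\nabla\Phi^*(u)$, since $\nabla\Phi^*$ is the differentiable inverse of $\nabla\Phi$. As in \cite{CM}, the results below concern a given trajectory.

\subsection{Energies at a test multiplier}

For $v\in\bbR^m$, put $q_v=(\bx^*,\lambda^*+v)$ and define
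\begin{equation}\label{eq:energy}
\begin{aligned}
    \cE_v={}&\underbrace{D_\Phi(q_v,z)+\zeta D_h(q_v,q)}_{\text{Bregman term }B_v\,\geq\,0}\\
    &+\underbrace{e^{b_t}\bigl[G_\mu(\bx)+\langle v,r(\bx)\rangle\bigr]}_{\text{Potential term }P_v}.
\end{aligned}
\end{equation}
The choice $v=0$ is the Lyapunov function of \cite{CM}. Denote the loss due to friction by
\[
    d_t=\zeta e^{-a_t}\langle\nabla^2h(q)\dot q,\dot q\rangle\geq0.
\]
The next lemma is the Bregman form of \cite[Lemma~3.1]{BN}.

\begin{lemma}[Energy inequality]\label{lem:energy}
For every $v\in\bbR^m$,
\begin{equation}\label{eq:decay}
    \dot\cE_v\leq-\kappa_tP_v-d_t.
\end{equation}
\end{lemma}
\begin{proof}
The calculation is in Appendix~\ref{app:energy}.
\end{proof}

\subsection{Reflection and Convergence}

The potential $P_v$ may be negative, so \eqref{eq:decay} does not make $\cE_v$ monotone. However, $P_v$ and $P_{-v}$ cannot both be negative. We use only the two inequalities
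\begin{equation}\label{eq:signs}
    P_v\leq\cE_v,\qquad P_v+P_{-v}=2e^{b_t}G_\mu(\bx)\geq0.
\end{equation}

\begin{theorem}[$\cO(e^{-b_t})$ convergence rates]\label{thm:main}
For $R>0$, define from the initial state the finite constant
\[
    M_R=\max_{\|v\|\leq R}\bigl[\cE_v(t_0)+\max\{\cE_{-v}(t_0),0\}\bigr].
\]
Then, for all $t\geq t_0$,
\begin{equation}\label{eq:main}
    G_\mu(\bx)+R\,\|r(\bx)\|\leq M_R\,e^{-b_t}.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $G_\mu(\bx)$, $\|r(\bx)\|$, and $|F(\bx)-F^*|$ are $\cO(e^{-b_t})$, and so are their squares.
\item[(b)] The variable $p=u_\lambda+\zeta\nabla h_\lambda(\lambda)$ is bounded, with $\|p(t)-p(t_0)\|\leq M_R/R$.
\item[(c)] $\dot\cE_0\leq-\kappa_te^{b_t}G_\mu(\bx)-d_t$. In particular, if $h$ is $\sigma$-strongly convex, friction sharpens the dissipation bound by at least $\zeta\sigma e^{-a_t}\|\dot q\|^2$.
\end{itemize}
\end{theorem}

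\begin{proof}
Fix $v$ and consider the Lyapunov function
\begin{equation}\label{eq:lyapunov}
    V_v=\max\{\cE_v+\cE_{-v},\ \cE_v\}.
\end{equation}
By \eqref{eq:decay} and \eqref{eq:signs}, the first entry always has derivative at most $-\kappa_t(P_v+P_{-v})\leq0$. The second entry attains the maximum only when $\cE_{-v}\leq0$. At such a time \eqref{eq:signs} gives
\[
    P_v\geq-P_{-v}\geq-\cE_{-v}\geq0,
\]
so $\dot\cE_v\leq0$ by \eqref{eq:decay}. The right derivative of $V_v$ is the largest derivative among the entries attaining the maximum, and is therefore nonpositive. Being continuous, $V_v$ is nonincreasing. Hence, for $\|v\|\leq R$,
\[
    P_v(t)\leq\cE_v(t)\leq V_v(t)\leq V_v(t_0)\leq M_R.
\]
Maximizing the left side over $\|v\|\leq R$ proves \eqref{eq:main}. Statements (a)--(c) are read off in Appendix~\ref{app:main}.
\end{proof}

Statements (a)--(c) contain all of \cite[Thm.~3.4]{CM}. There, the boundedness of $p$ is an input to the full rates and is deduced from strong convexity. Here it is a by-product and plays no part in the rates.

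\section{SPECIALIZATION TO EXISTING METHODS}

\subsection{Euclidean primal-dual flows \cite{BN,ACFR}}

For $\Phi=h=\frac12\|\cdot\|^2$ and differentiable $a_t$, the system \eqref{eq:flow} becomes
\[
    \ddot q+\gamma_t\dot q
    =e^{2a_t+b_t}\bigl(-\nabla_{\bx}\cL(\bx,z_\lambda),\,r(z_{\bx})\bigr),
\]
with $\gamma_t=(1+\zeta)e^{a_t}-\dot a_t$. For $N=2$ this has the form of the ADMM dynamics in \cite{ACFR}. The choice
\[
    e^{-a_t}=\theta t,\quad e^{b_t}=\theta^2t^2,\quad \zeta=\theta(\alpha-1)-1,
\]
with $\alpha\geq3$ and $t_0>0$, gives $\gamma_t=\alpha/t$ and the flow of \cite{BN}. The conditions $\zeta\geq0$ and $\kappa_t\geq0$ become $1/(\alpha-1)\leq\theta\leq1/2$. Thus Theorem~\ref{thm:main} recovers the $\cO(1/t^2)$ rates of \cite[Thm.~3.4]{BN} in finite dimension, over their whole parameter range.

\subsection{Mirror flows on convex sets \cite{ZLHL}}

A constraint $\bx\in\mathcal X$, such as the simplex in \cite[\S VI-A]{CM}, is imposed by setting $z_{\bx}=\nabla\Phi_{\bx}^*(u_{\bx})$, where $\Phi_{\bx}$ has domain $\mathcal X$ and a differentiable conjugate. Following \cite{KBB}, replace $D_{\Phi_{\bx}}(\bx^*,z_{\bx})$ in \eqref{eq:energy} by
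\[
    \Phi_{\bx}(\bx^*)+\Phi_{\bx}^*(u_{\bx})-\langle u_{\bx},\bx^*\rangle.
\]
This quantity is nonnegative and has derivative $\langle\dot u_{\bx},z_{\bx}-\bx^*\rangle$, which is all that the proof uses. Theorem~\ref{thm:main} therefore holds for trajectories in $\mathcal X$, provided that $\bx^*\in\mathcal X$ is feasible and \eqref{eq:saddle} holds on $\mathcal X$.

\section{ACCELERATED CONSTRAINED DISTRIBUTION FLOWS}

Let $\rho=(\rho_1,\ldots,\rho_N)$ consist of absolutely continuous laws on $\bbR^n$ with finite second moments, and let $X=(X_1,\ldots,X_N)$ with $X_i\sim\rho_i$. For displacement convex $F_i$, the problem in \cite[Thm.~5.1]{CM} is
\[
    \min_\rho\ F(\rho)=\Ssum F_i(\rho_i)
    \quad\text{s.t.}\quad \cA\,\bbE[X]=C.
\]
Put $r(\rho)=\cA\,\bbE[X]-C$, and define $\cL$ and $G_\mu$ as before from a saddle pair $(\rho^*,\Lambda^*)$, so that $r(\rho^*)=0$ and $G_\mu\geq0$. Let $\xi$ stack the Wasserstein gradients $\nabla_{\rho_i}F_i(\rho_i)(X_i)$. With $h_\Lambda$ convex and twice differentiable, the flows are
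\begin{equation}\label{eq:distflow}
\begin{aligned}
    \dot X&=e^{a_t}(U-X),\qquad \dot\Lambda=e^{a_t}(U_\Lambda-\Lambda),\\
    \dot U&=-\rate\bigl[\xi+\cA^\top(U_\Lambda+\mu r(\rho))\bigr],\\
    \dot U_\Lambda&=\rate\bigl(\cA\,\bbE[U]-C\bigr)-\zeta\nabla^2h_\Lambda(\Lambda)\dot\Lambda.
\end{aligned}
\end{equation}
Let $Y$ stack the variables $T_{i,t}(X_i)$, where $T_{i,t}$ is the optimal quadratic transport map from $\rho_i$ to $\rho_i^*$.

We make explicit the smoothness that is presupposed in \cite{CM,TM}. The curves $X,U,Y$ are differentiable in $L^2$, and the chain rule and displacement convexity hold in the forms
\begin{equation}\label{eq:distcalc}
\begin{aligned}
    \tfrac{d}{dt}F(\rho)&=\bbE\langle\xi,\dot X\rangle,\\
    \bbE\langle\xi,Y-X\rangle&\leq F(\rho^*)-F(\rho).
\end{aligned}
\end{equation}

\begin{theorem}[Distributional convergence rates]\label{thm:dist}
Under these assumptions, \eqref{eq:main} and statements (a)--(c) hold for \eqref{eq:distflow}, with $\rho$ in place of $\bx$, with $p=U_\Lambda+\zeta\nabla h_\Lambda(\Lambda)$, with $(h_\Lambda,\Lambda)$ in place of $(h,q)$ in the friction terms, and with
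\begin{align*}
    B_v={}&\tfrac12\bbE\|U-Y\|^2+\tfrac12\|U_\Lambda-\Lambda^*-v\|^2\\
    &+\zeta D_{h_\Lambda}(\Lambda^*+v,\Lambda).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

Following \cite{TM}, the theorem in \cite{CM} also imposes a transport-map condition, which makes $\bbE\langle U-Y,\dot Y\rangle$ vanish. We retain the differentiability of $Y$, but we do not need the condition, because this term is always nonnegative. For the unconstrained flow, that observation is due to Wang and Li \cite{WL}.

\section{EXAMPLES}

Both examples use the scalar problem $F=0$, $r(x)=x$, with $x^*=\lambda^*=0$. We take $\mu=\zeta=0$, $\Phi=\frac12\|\cdot\|^2$, and $t_0=0$.

\subsection{One test energy is not monotone}

Here the convexity step in Appendix~\ref{app:energy} is an equality, so $\dot\cE_v=-\kappa_te^{b_t}vx$. Thus $\cE_v$ increases whenever $\kappa_t>0$ and $vx<0$. The reflected energy in \eqref{eq:lyapunov} compensates for this increase.

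\subsection{The constant is attained}

Let $a_t=0$, $b_t=t$, $x(0)=z_x(0)=0$, and $z_\lambda(0)=1$. With $\tau=e^t-1$, the system \eqref{eq:flow} gives
\[
    z_x=-\sin\tau,\quad z_\lambda=\cos\tau,\quad x=e^{-t}(\cos\tau-1).
\]
Since $\cE_v(0)=\frac12(1-v)^2$, we have $M_1=2$. For $R=1$, both \eqref{eq:main} and the bound in (b) are equalities whenever $\tau$ is an odd multiple of $\pi$.

\section{CONCLUSIONS}

Pairing a test multiplier with its reflection turns the standard energy inequality into a monotone quantity that controls the residue at the full rate. The convergence theorems of \cite{CM} follow without a boundedness lemma or a second dynamical estimate. The step from the energy inequality to \eqref{eq:main} uses only \eqref{eq:decay} and \eqref{eq:signs}, so it applies to any other primal--dual flow with these two properties.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}

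Let $\ell=\cL(\cdot,\lambda^*+v)-F^*$. This function is convex, $\ell(\bx^*)=0$, and $P_v=e^{b_t}\ell(\bx)$. For a fixed point $c$, the chain rule gives $\frac{d}{dt}D_\psi(c,y)=\langle\frac{d}{dt}\nabla\psi(y),y-c\rangle$. Apply this to both terms of $B_v$ and use $q=z-e^{-a_t}\dot q$ to obtain
\[
    \dot B_v+d_t=\langle\dot u+\zeta\nabla^2h(q)\dot q,\ z-q_v\rangle.
\]
Put $\eta=z_\lambda-\lambda^*-v$, so that $z-q_v=(z_{\bx}-\bx^*,\eta)$. In \eqref{eq:mirror} we have
\[
    \nabla_{\bx}\cL(\bx,z_\lambda)=\nabla\ell(\bx)+\cA^\top\eta,
    \quad r(z_{\bx})=\cA(z_{\bx}-\bx^*).
\]
The two terms containing $\eta$ cancel, leaving
\[
    \dot B_v+d_t=\rate\langle\nabla\ell(\bx),\bx^*-z_{\bx}\rangle.
\]
By \eqref{eq:position}, $\dot P_v=\dot b_tP_v+\rate\langle\nabla\ell(\bx),z_{\bx}-\bx\rangle$. Adding and using the convexity of $\ell$,
\begin{align*}
    \dot\cE_v+d_t&=\dot b_tP_v+\rate\langle\nabla\ell(\bx),\bx^*-\bx\rangle\\
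    &\leq(\dot b_t-e^{a_t})P_v=-\kappa_tP_v.
\end{align*}

\subsection{Proof of Theorem \ref{thm:main}, statements (a)--(c)}\label{app:main}

(a) The constant $M_R$ is finite because $\cE_v(t_0)$ is continuous in $v$. Both terms on the left of \eqref{eq:main} are nonnegative, and \eqref{eq:saddle} gives $|F(\bx)-F^*|\leq G_\mu(\bx)+\|\lambda^*\|\,\|r(\bx)\|$. This proves the three rates. The rates for the squares follow since $b_t\to\infty$.

(b) For $\|v\|\leq R$, \eqref{eq:signs} and \eqref{eq:lyapunov} give, at all times,
\[
    |B_{-v}-B_v|\leq B_{-v}+B_v\leq\cE_{-v}+\cE_v\leq V_v\leq M_R.
\]
By the definition of the divergences, $B_{-v}-B_v$ equals $2\langle p,v\rangle$ plus a term independent of time. Hence $\langle p(t)-p(t_0),v\rangle\leq M_R$. Now maximize over $\|v\|\leq R$.

(c) This is \eqref{eq:decay} at $v=0$, together with $\nabla^2h\succeq\sigma I$ in the strongly convex case.

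\subsection{Proof of Theorem \ref{thm:dist}}\label{app:dist}

Let $\ell(\rho)=\cL(\rho,\Lambda^*+v)-F(\rho^*)$ and $\xi_v=\xi+\cA^\top(\Lambda^*+v+\mu r(\rho))$. The difference $\ell-F$ is a convex quadratic function of $\bbE[X]$, and $\ell(\rho^*)=0$. So \eqref{eq:distcalc} gives
\[
    \tfrac{d}{dt}\ell(\rho)=\bbE\langle\xi_v,\dot X\rangle,
    \qquad \bbE\langle\xi_v,Y-X\rangle\leq-\ell(\rho).
\]
Since $\cA\,\bbE[Y]=C$, the terms containing $U_\Lambda-\Lambda^*-v$ cancel as in Appendix~\ref{app:energy}, and
\begin{align*}
    \dot B_v+d_t&=\rate\,\bbE\langle\xi_v,Y-U\rangle-\bbE\langle U-Y,\dot Y\rangle,\\
    \dot P_v&=\dot b_tP_v+\rate\,\bbE\langle\xi_v,U-X\rangle.
\end{align*}
Therefore $\dot\cE_v\leq-\kappa_tP_v-d_t-\bbE\langle U-Y,\dot Y\rangle$.

To find the sign of the last term, write time as a subscript. The $i$th block of $Y_s$ has law $\rho_i^*$ for every $s$, so optimality of the transport maps gives
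\[
    \bbE\|X_t-Y_t\|^2\leq\bbE\|X_t-Y_s\|^2\quad\text{for all }s,t.
\]
For $t>t_0$, the right side has an interior minimum at $s=t$, whence $\bbE\langle X-Y,\dot Y\rangle=0$. Adding the same inequality with $s$ and $t$ exchanged gives $\bbE\langle X_t-X_s,Y_t-Y_s\rangle\geq0$, whence $\bbE\langle\dot X,\dot Y\rangle\geq0$. As $U=X+e^{-a_t}\dot X$, we conclude that $\bbE\langle U-Y,\dot Y\rangle\geq0$.

Thus \eqref{eq:decay}, and with it (c), holds for $t>t_0$. The inequalities \eqref{eq:signs} follow from $B_v\geq0$ and $G_\mu\geq0$. As in the proof of Theorem~\ref{thm:main}, the continuous function $V_v$ is nonincreasing on $[t_0,\infty)$, which yields \eqref{eq:main} and (b). Finally, (a) follows from \eqref{eq:main} and
\[
    F(\rho)-F(\rho^*)=G_\mu(\rho)-\langle\Lambda^*,r(\rho)\rangle-\tfrac\mu2\|r(\rho)\|^2.
\]

\end{document}
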